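# An $L\log L$ Threshold in the Law of the Iterated Logarithm for Integral Functionals of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel plug-in estimator of $\int\Phi(f)$, centered at the value of the functional at the smoothed density, when $\Phi'$ is bounded and Lipschitz and the bandwidth is $n^{-\gamma}$, $0<\gamma<1/2$. For bounded kernels that are unimodal about zero, it obeys the law of the iterated logarithm whenever $\int f\log^+f<\infty$. For the uniform, Epanechnikov and double exponential kernels, no function of smaller order can replace the logarithm, although the central limit theorem holds for every density. For these three kernels we also find the exact condition on $f$ under which the law holds for all such $\Phi$ and all rearrangements of $f$. For the normal kernel the law holds for every density.

**Keywords:** Kernel Density Estimators, Integral Functionals, Law of the Iterated Logarithm, Lower Bounds, Rearrangements.

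## 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. with Lebesgue density $f$ on $\mathbb R$. A standard estimator of the integral functional
$$T(f)=\int_{\mathbb R}\Phi(f(x))\,dx,\qquad \Phi(0)=0,$$
is $T(\widehat f_h)$, where
$$\widehat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h).$$
Write $f_h=K_h*f$. Throughout, the kernel satisfies

(K.i) $K$ is a probability density bounded by some $\kappa<\infty$;

(K.ii) $K$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

The derivative $\psi=\Phi'$ is assumed to satisfy, on $[0,\infty)$,

(Φ.i) $|\psi|\le1$;

(Φ.ii) $|\psi(u)-\psi(v)|\le L|u-v|^\alpha$ for some $L<\infty$ and $0<\alpha\le1$.

The constant 1 in (Φ.i) is only a normalization. Put $\nu_n(g)=\sum_{i=1}^n\{g(X_i)-Eg(X)\}$ and
$$g_h(x)=\int\psi(f_h(y))K_h(y-x)\,dy,\qquad g_0(x)=\psi(f(x)),\qquad S_n(h)=n^{-1}\nu_n(g_h).$$
Mason (2003) studied the representation
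$$T(\widehat f_h)-T(f_h)=S_n(h)+R_n.$$
Here $|R_n|\le L\int|\widehat f_h-f_h|^{1+\alpha}$. The proof of his Theorem 1 shows that this integral is almost surely $O((nh)^{-\alpha}\log n)$, for every density and every sequence $h=h_n\le1$. Consequently
$$R_n=o(n^{-1/2}),\ \text{a.s.},\tag{1}$$
under the bandwidth condition

(H) $h_n\to0$ and $h_n\ge n^{-\gamma}$ for some $\gamma>0$ with $\alpha(1-\gamma)>1/2$.

With $\sigma^2=\operatorname{Var}\psi(f(X))$, Mason deduced for bounded $f$ the central limit theorem
$$\sqrt n\,\{T(\widehat f_{h_n})-T(f_{h_n})\}\to_dN(0,\sigma^2).\tag{2}$$
Under a weighted Hölder condition on $f$ and a moment condition on $K$, he also proved the law of the iterated logarithm [LIL]
$$\limsup_{n\to\infty}\pm\frac{\sqrt n\,\{T(\widehat f_{h_n})-T(f_{h_n})\}}{\sqrt{2\log\log n}}=\sigma,\ \text{a.s.}\tag{3}$$
In the absence of smoothness he obtained only
$$S_n(h_n)=O\big(\sqrt{\log n/n}\big),\ \text{a.s.},\tag{4}$$
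by an argument that applies to every density when $\psi$ is bounded.

The gap arises because the summands of $S_n(h_n)$ change with $n$. For arrays with independent rows, the order in (4) is the true one (Hu and Weber, 1992). In this note we determine when a slowly changing bandwidth can have the same effect, and hence how far (3) can be extended. The answer is expressed through
$$Q(s)=P\{\log f(X)>s\},\qquad J_f(t)=\int_0^t\sqrt{Q(s)/s}\;ds.$$
These quantities are unchanged when $f$ is replaced by a *rearrangement*, that is, a density whose level sets $\{f>u\}$, $u>0$, have the same Lebesgue measures.

In Section 2 we show that, under the assumptions above, (2) holds for every density, and (3) holds as soon as
$$J_f(t)=o\big(\sqrt{\log t}\big),\qquad t\to\infty.\tag{J}$$
Every density with $\int f\log^+f<\infty$ satisfies (J).

Our main result is the matching lower bound of Section 3. It covers three of the four kernels listed by Mason: the uniform, the Epanechnikov and the double exponential. For them, (J) is necessary if (3) is to hold for all admissible $\Phi$ and all rearrangements of $f$. Section 4 shows that his fourth kernel, the normal, requires no condition on $f$. In the last section we apply the lower bound to $\int\sin f$, and conclude that neither the class $L\log L$ nor the power of the logarithm in (4) can be improved.

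Among later papers, Giné and Mason (2004) prove an LIL for the integrated squared deviation of $\widehat f_h$, which is the remainder for $\int f^2$. Giné and Mason (2007) prove LILs for local $U$-statistics, and Giné and Mason (2008) use such statistics to obtain consistency and central limit theorems for estimators of integral functionals, uniformly in the bandwidth. Mason, Nadaraya and Sokhadze (2010) derive strong consistency and central limit theorems for plug-in estimators from McDiarmid's inequality. Abstract criteria for the LIL for triangular arrays of empirical processes are given by Arcones (1997). We know of no earlier necessary condition on the size of $f$ for (3) with bounded $\psi$, and of no earlier example in which (1) and (2) hold while (3) fails.

## 2 An Upper Bound for Unimodal Kernels

Fix a sequence $b_n\to0$ with $b_n\ge1/n$, and set
$$\Delta_n=\sup_{1/n\le h\le b_n}\sqrt n\,|S_n(h)-S_n(0)|.$$
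The letters $C$ and $c$ denote positive constants that may change from line to line.

**Theorem 1.** *Assume (K.i), (K.ii), (Φ.i) and (Φ.ii). There is a constant $C$ such that, for every density $f$,*
$$\Delta_n\le C\,J_f(\log n)+o\big(\sqrt{\log\log n}\big),\ \text{a.s.}$$

**Corollary 1.** *Assume in addition (H). Then (2) holds for every density, and (3) holds for every density satisfying (J). In particular, (3) holds if $\int f\log^+f<\infty$.*

**Remark 1.** If $f$ is bounded, $S_n(h)$ involves only the values of $\psi$ on $[0,\|f\|_\infty]$. Since (1) does not use (Φ.i), that condition may then be dropped. Thus, under (K.i), (K.ii), (Φ.ii) and (H), Mason's LIL holds for every bounded density.

### 2.1 Proof of Theorem 1

The proof is a chaining argument (see Dudley, 1999). Write $\|g\|^2=Eg^2(X)$. We use Bernstein's inequality (see Boucheron, Lugosi and Massart, 2013) in the maximal form supplied by Doob's inequality.

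**Fact 1.** *If $|g|\le2$ and $x>0$, then*
$$P\Big\{\max_{n\le N}|\nu_n(g)|>\|g\|\sqrt{2Nx}+4x\Big\}\le2e^{-x}.$$

**Lemma 1.** *We have $\|g_h-g_0\|\to0$ as $h\searrow0$. Moreover, if $h<h'$ and $\delta=\log(h'/h)$, then*
$$\|g_h-g_{h'}\|_\infty\le2\delta+L(2\kappa\delta/h)^\alpha,\tag{5}$$
*and, whenever $s>0$ and $\delta\le e^{-3s}$,*
$$\|g_h-g_{h'}\|^2\le C\{Q(s)+e^{-\alpha s}\}.\tag{6}$$

*Proof.* For each $u$, $f_h(\cdot+hu)\to f$ in $L_1(\mathbb R)$, so $f_h(X+hu)\to f(X)$ in probability. By Jensen's inequality and bounded convergence,
$$\|g_h-g_0\|^2\le\int E\big|\psi(f_h(X+hu))-\psi(f(X))\big|^2K(u)\,du\to0.$$

Condition (K.ii) gives $K_{h'}\ge(h/h')K_h$. Hence
$$\|f_h-f_{h'}\|_1\le\|K_h-K_{h'}\|_1=2\int(K_h-K_{h'})_+\le2\delta,\tag{7}$$
and therefore
$$|g_h(x)-g_{h'}(x)|\le2\delta+\int|\psi(f_h(y))-\psi(f_{h'}(y))|\,K_h(y-x)\,dy.$$
Jensen's inequality now yields both (5) and
$$\|g_h-g_{h'}\|^2\le8\delta^2+2\int|\psi(f_h)-\psi(f_{h'})|^2f_h.\tag{8}$$

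We split the last integral into three parts. The set where $|f_h-f_{h'}|\le e^{-s}$ contributes at most $L^2e^{-2\alpha s}$. The set where $f_h>2e^s$ contributes at most
$$8\int(f_h-e^s)_+\le8\int(f-e^s)_+\le8Q(s).$$
By (7), the remaining set has measure at most $2\delta e^s$, so it contributes at most $16\delta e^{2s}\le16e^{-s}$. This proves (6). □

For $N=2^m$, let $\mathcal D_N$ be the set of powers of two in $[4\log m,\ \alpha^{-1}\log N)$, and put
$$\omega_N(s)=\sup\big\{\|g_h-g_{h'}\|:\ h,h'\in[1/N,1],\ |\log(h'/h)|\le e^{-3s}\big\}.$$

**Lemma 2.** *Almost surely, as $m\to\infty$,*
$$\max_{N/2<n\le N}\Delta_n\le C\sum_{s\in\mathcal D_N}\sqrt s\,\omega_N(s)+o\big(\sqrt{\log\log N}\big).$$

*Proof.* Let $\beta_m=\sup_{n>N/2}b_n$, which tends to zero, and take $m$ large. Let $s_-$ be the least element of $\mathcal D_N$ and $s_+$ twice its largest. For $h\in[1/N,\beta_m]$, let $h(s)$ be the smallest number of the form $\exp(-je^{-3s})$, $j=0,1,\dots$, that is at least $h$. When $s\ge s_-$, it takes at most $1+e^{3s}\log N\le e^{4s}$ values. Write
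$$g_h-g_0=(g_{h(s_-)}-g_0)+\sum_{s\in\mathcal D_N}(g_{h(2s)}-g_{h(s)})+(g_h-g_{h(s_+)}).$$

Since $s_+\ge\alpha^{-1}\log N$, (5) shows that the last term is uniformly $O(N^{-2})$. The term with index $s$ ranges over at most $e^{12s}$ functions, each of norm at most $\omega_N(s)$. The first term ranges over at most $e^{4s_-}$ functions. Their norms are uniformly $o(1)$, by Lemma 1 and the bound $h(s_-)\le e\beta_m$.

Apply Fact 1 with $x=13s$ to the terms with index $s$, and with $x=13s_-$ to the first term. The exceptional probabilities add up to $O(e^{-s_-})=O(m^{-4})$. By the Borel–Cantelli lemma, almost surely for all large $m$ and all $h\in[1/N,\beta_m]$,
$$\max_{n\le N}|\nu_n(g_h-g_0)|\le o\big(\sqrt{Ns_-}\big)+\sum_{s\in\mathcal D_N}\sqrt{26Ns}\;\omega_N(s)+O(\log N).$$
As $s_-\le8\log m$, the lemma follows. □

Because $Q$ is nonincreasing,
$$\sqrt{sQ(s)}\le2\{J_f(s)-J_f(s/2)\},\qquad J_f(at)\le\sqrt a\,J_f(t)\quad(a\ge1).\tag{9}$$
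By (6) and (9), the sum in Lemma 2 is at most $CJ_f(\alpha^{-1}\log N)+C$. For $N/2<n\le N$ this is at most $CJ_f(\log n)+C$, which proves Theorem 1. □

**Remark 2.** Suppose that $\psi$ is differentiable and $u\psi'(u)$ is bounded. Then $u|\psi(u)-\psi(v)|^2\le C|u-v|$, so (7) and (8) give $\omega_N^2(s)\le Ce^{-3s}$. The term $J_f(\log n)$ can then be omitted from Theorem 1. A counterexample to (3) in our setting must therefore use a $\psi$ that varies more quickly at infinity.

### 2.2 Proof of Corollary 1

By Lemma 1, $nE|S_n(h_n)-S_n(0)|^2\to0$. Together with (1) and the classical central limit theorem, this gives (2). Under (J), Theorem 1 with $b_n=h_n$, combined with (1), reduces (3) to the Hartman–Wintner LIL for $S_n(0)$.

Finally, $\int f\log^+f=\int_0^\infty Q(s)\,ds$. For $1\le a<t$, the Cauchy–Schwarz inequality gives
$$J_f(t)\le J_f(a)+\Big(\int_a^\infty Q(s)\,ds\Big)^{1/2}\sqrt{\log t}.$$
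When the integral is finite, we obtain (J) by letting $t\to\infty$ and then $a\to\infty$. □

## 3 A Matching Lower Bound

Let $\widehat K(\lambda)=\int e^{-i\lambda u}K(u)\,du$. In this section we also assume

(K.iii) $K(u)=O(|u|^{-3})$ as $|u|\to\infty$;

(K.iv) $\widehat K(\lambda)=\lambda^{-r}\{p(\lambda)+O(1/\lambda)\}$ as $\lambda\to+\infty$, where $r\ge1$ and $p\not\equiv0$ is a periodic trigonometric polynomial.

The following kernels satisfy all four conditions.

1. The uniform kernel $1\{|u|\le1/2\}$, with $r=1$ and $p(\lambda)=2\sin(\lambda/2)$.
2. The Epanechnikov kernel $\frac34(1-u^2)_+$, with $r=2$ and $p(\lambda)=-3\cos\lambda$.
3. The double exponential kernel $\frac12e^{-|u|}$, with $r=2$ and $p(\lambda)=1$.

**Theorem 2.** *Assume (K.i)–(K.iv), and let $h_n=n^{-\gamma}$ with $0<\gamma<1/2$. Let $f_0$ be a density with $J_{f_0}(\infty)=\infty$, and let $\mathcal N$ be an infinite set of positive integers. Then there are a rearrangement $f$ of $f_0$ and integers $N_1<N_2<\cdots$ in $\mathcal N$ with the following property. If $\psi$ is Lipschitz, $|\psi|\le1$, and $\psi(u)=\cos u$ for all large $u$, then almost surely, for all large $l$ and both signs,*
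$$\max_{N_l\le n\le2N_l}\pm\sqrt n\,\{T(\widehat f_{h_n})-T(f_{h_n})\}\ge c_0\,J_f(\log N_l).\tag{10}$$
*The constant $c_0>0$ depends only on $K$ and $\gamma$. If $\{f_0>0\}$ has finite measure, $f$ can be taken to have compact support.*

**Corollary 2.** *Assume (K.i)–(K.iv). A density $f_0$ satisfies (J) if and only if (3) holds for every rearrangement of $f_0$ and all $\Phi$ and $h_n$ satisfying (Φ.i), (Φ.ii) and (H). When (J) fails, a counterexample exists with an infinitely differentiable $\Phi$ and with $h_n=n^{-\gamma}$, for any prescribed $0<\gamma<1/2$.*

**Remark 3.** Theorems 1 and 2 also identify the rate that replaces the LIL for the worst rearrangement. For instance, if $Q(s)\asymp s^{-\beta}$ with $0<\beta<1$, then in the setting of Theorem 2 the norming $\sqrt{\log\log n}$ must be replaced by $(\log n)^{(1-\beta)/2}$. If $Q(s)\asymp1/s$, it must be replaced by $\log\log n$.

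### 3.1 Proof of Theorem 2

We build $f$ from intervals, called *cells*, on which it is large and oscillates rapidly. On most of a cell, $f_h$ will be close to a single value, and this value will move quickly with $h$. As $n$ runs from $N$ to $2N$, the averages of $g_{h_n}$ over the cells will then take every pattern of signs. One of these patterns agrees with the signs of the centered cell counts.

This last step is the mechanism behind the Borisov–Durst theorem on discrete empirical processes (see Dudley, 1999). The signs are produced by the nested interval argument familiar from lacunary series (see Zygmund, 1959). We begin by deconvolving a function with a plateau. Let $\tau$ be a period of $p$.

**Lemma 3.** *There are a set $\Lambda=\lambda_0+\tau\mathbb Z$ and continuous real $2\pi$-periodic functions $v$ and $w$ such that $w=1$ on $[0,9\pi/5]$ and, for all $\lambda\ge1$,*
$$\sup_\theta\Big|\lambda^r\int v(\theta-\lambda u)K(u)\,du-w(\theta)\Big|\le C\{\lambda^{-1}+\operatorname{dist}(\lambda,\Lambda)\}.$$

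*Proof.* Modulo $\tau$, $p$ has finitely many real zeros, each of finite order. The set of $\lambda_0\in[0,\tau]$ for which $k\lambda_0$ lies within $k^{-2}$ of a zero has measure $O(k^{-2})$. Also, $p(k\lambda_0)=0$ for some $k\ge1$ only on a countable set. By the Borel–Cantelli lemma we can therefore choose $\lambda_0$, $c$ and $d$ such that $|p(k\lambda_0)|\ge ck^{-d}$ for all $k\ge1$.

Take a $C^\infty$ periodic function $w(\theta)=\operatorname{Re}\sum_{k\ge1}w_ke^{ik\theta}$, of mean zero, that equals 1 on $[0,9\pi/5]$. Set
$$v(\theta)=\operatorname{Re}\sum_{k\ge1}\frac{k^rw_k}{p(k\lambda_0)}e^{ik\theta}.$$
Since $w_k$ decreases faster than any power of $k$, this series converges absolutely, and
$$\lambda^r\int v(\theta-\lambda u)K(u)\,du=\operatorname{Re}\sum_{k\ge1}w_ke^{ik\theta}\,\frac{(k\lambda)^r\widehat K(k\lambda)}{p(k\lambda_0)}.$$
By (K.iv) and the periodicity of $p$, the numerator differs from $p(k\lambda_0)$ by at most $C/\lambda+Ck\operatorname{dist}(\lambda,\Lambda)$. Summing over $k$ finishes the proof. □

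For $k\ge1$ and $0\le j\le6^k$, define
$$B=2^{r+5},\qquad\rho_k=B^{6^k},\qquad A_{kj}=\rho_kB^j,\qquad M_k=2\pi\lceil\rho_k^{3r+3}\rceil.$$
Thus $\rho_{k+1}=\rho_k^6$ and $A_{kj}\le\rho_k^2$. Let $s_k=a6^k$, where $a=a(r)$ is so large that $2M_k\le e^{s_k}$ for all $k$.

**Lemma 4.** *Let $k_0$ be sufficiently large, depending only on $K$ and $\gamma$, and let $k_1\ge k_0$. For any signs $\varepsilon_{kj}=\pm1$, there is a subinterval of $[1,2^\gamma]$ of length $\rho_{k_1}^{-6}$ on which*
$$\varepsilon_{kj}\cos(A_{kj}t^{-r})\ge\tfrac12\quad\text{and}\quad\operatorname{dist}(t\rho_k^3,\Lambda)\le\rho_k^{-3}\tag{11}$$
*for all $k_0\le k\le k_1$ and $1\le j\le6^k$.*

*Proof.* On $[1,2]$, the derivative of $t^{-r}$ has modulus between $r2^{-r-1}$ and $r$. As $t$ crosses an interval of length $1/(rA_{k,j-1})$, the phase $A_{kj}t^{-r}$ therefore moves by at least $B2^{-r-1}=16>3\pi$. So it covers a full arc of length $2\pi/3$ on which $\varepsilon_{kj}\cos\ge1/2$. The preimage of this arc has length at least $1/(rA_{kj})$.

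Start from any interval of length $1/\rho_k$, and apply this for $j=1,\dots,6^k$. We reach a subinterval of length $1/(r\rho_k^2)$, which exceeds $(\tau+1)\rho_k^{-3}$ when $k$ is large. It contains an interval $[t_0,t_0+\rho_k^{-6}]$ with $t_0\rho_k^3\in\Lambda$, on which (11) holds for this $k$. Since $\rho_k^{-6}=1/\rho_{k+1}$, we can continue by induction. The induction can start as soon as $1/\rho_{k_0}\le2^\gamma-1$. □

*Step 1: dividing the mass.* We may assume that $f_0$ vanishes on $(-\infty,0]$ and is nonincreasing on $(0,\infty)$. Let $Q$ and $J$ refer to $f_0$.

The construction proceeds in stages $l=1,2,\dots$. Each stage is given a large integer $k_0$, and then chooses a much larger $N=N_l\in\mathcal N$. Put $H=h_{2N}=(2N)^{-\gamma}$. Let $k_1$ be the largest $k$ with $e^{s_k}\le H^{-1/8}$, and choose $k_2>k_1$ with $Q(s_{k_2})\le Q(s_{k_1})/2$. The next stage is given $k_2$ as its $k_0$. The present stage uses the intervals
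$$U_k=\{s_k<\log f_0\le s_{k+1}\}\quad(k_0\le k<k_1),\qquad U_{k_1}=\{s_{k_1}<\log f_0\le s_{k_2}\},$$
so different stages use disjoint sets.

Let $\mu_k=\int_{U_k}f_0$. Then $Q(s_k)\le2\sum_{i=k}^{k_1}\mu_i$ for $k_0\le k\le k_1$. Using the subadditivity of the square root and interchanging sums, we get
$$J(s_{k_1+1})-J(s_{k_0})\le C\sum_{k=k_0}^{k_1}6^{k/2}\sqrt{Q(s_k)}\le C\sum_{k=k_0}^{k_1}6^{k/2}\sqrt{\mu_k}.$$

Put $q_k=6^{-k}\mu_k$, and call $k\in[k_0,k_1]$ *retained* if $q_k\ge H^{1/8}$. The other indices contribute $O(H^{1/16}\log N)=o(1)$ to the last sum. Also $s_{k_1+1}>(\gamma/8)\log N$. By (9) and $J(\infty)=\infty$, we can choose $N$ so large that
$$W:=\sum_{k\text{ retained}}6^k\sqrt{q_k}\ \ge\ c\,J(\log N)\ \ge\ l,\tag{12}$$
where $c$ depends only on $K$ and $\gamma$.

*Step 2: the density.* For retained $k$ and $1\le j\le6^k$, define on $\mathbb R$
$$\widetilde f_{kj}(x)=M_k+A_{kj}\rho_k^{3r}\,v(\rho_k^3x/H)=M_k\{1+O(1/\rho_k)\}.\tag{13}$$
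We take the first $k_0$ so large that all these functions satisfy $M_k/2\le\widetilde f_{kj}\le2M_k$. To each pair $(k,j)$ we assign a cell $I=I_{kj}$, an interval with $\int_I\widetilde f_{kj}=q_k$. The cells of all stages are laid side by side, starting at 0. Their lengths satisfy
$$H^{1/4}\le q_k/(2M_k)\le|I|\le q_k,\tag{14}$$
so they all fit into $[0,1]$.

Divide $I$ into finitely many subintervals, each of $\widetilde f_{kj}$-mass at most $H^2$. For each subinterval, cut from $U_k$ the next unused interval of the same $f_0$-mass, and translate that piece of $f_0$ into the subinterval. It fits, because $f_0>2M_k\ge\sup\widetilde f_{kj}$ on $U_k$. The $6^k$ cells with index $k$ use exactly the mass of $U_k$.

Translate the part of $f_0$ that is never used by one unit to the right. Let $f$ consist of all the translated pieces, and let it vanish elsewhere. Then $f$ is a rearrangement of $f_0$, and it has compact support if $\{f_0>0\}$ has finite measure.

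*Step 3: the cell averages.* From now on $l\to\infty$, and error terms are uniform over the cells of stage $l$ and over the signs. Fix signs $\varepsilon_{kj}$. As $n$ runs from $N$ to $2N$, the ratio $t=h_n/H$ decreases from $2^\gamma$ to 1 in steps of at most $1/N$. Since
$$\rho_{k_1}^{-6}\ge1/M_{k_1}\ge H^{1/8}>1/N,$$
Lemma 4 provides an $n\in[N,2N]$ for which (11) holds. Write $h=h_n$. We claim that, for large $l$, every cell $I=I_{kj}$ of stage $l$ satisfies
$$\varepsilon_{kj}\,E\{g_h(X)\mid X\in I\}\ge\tfrac13.\tag{15}$$

Write $\widetilde f=\widetilde f_{kj}$. Let $G$ be the set of $y\in I$ that lie at distance at least $\sqrt H$ from $I^c$ and satisfy $\rho_k^3y/H\in[0,9\pi/5]$ modulo $2\pi$. By (14), $|G|=(9/10+o(1))|I|$. For $y\in G$, Lemma 3, (11) and $A_{kj}\le\rho_k^2$ give
$$K_h*\widetilde f(y)=M_k+A_{kj}t^{-r}+O(1/\rho_k).$$
For the same $y$, (K.iii), $\int f=1$ and $2M_k\le H^{-1/8}$ give
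$$K_h*(f1_{I^c})(y)\le Ch^2H^{-3/2}=O(\sqrt H),\qquad K_h*(\widetilde f1_{I^c})(y)\le CM_kh^2/H=O(\sqrt H).$$
The indefinite integral of $(f-\widetilde f)1_I$ is bounded by $H^2$, and $K_h$ has total variation at most $2\kappa/H$. Integration by parts therefore gives
$$\big|K_h*\{(f-\widetilde f)1_I\}\big|\le2\kappa H.$$

It follows that on $G$ both $f_h$ and $K_h*(f1_I)$ equal $M_k+A_{kj}t^{-r}+o(1)$. Since $M_k\in2\pi\mathbb Z$ and $M_k\to\infty$, (11) yields $\varepsilon_{kj}\psi(f_h)\ge1/2-o(1)$ on $G$. Now
$$E\{g_h(X)\mid X\in I\}=\int\psi(f_h(y))\;q_k^{-1}K_h*(f1_I)(y)\,dy.$$
By (13), $q_k=(1+o(1))M_k|I|$. So the probability density $q_k^{-1}K_h*(f1_I)$ gives mass $9/10+o(1)$ to $G$. As $|\psi|\le1$, the left side of (15) is at least $9/20-1/10-o(1)$. This proves the claim.

*Step 4: matching the signs.* Let $I_0$ be the complement of the union of the cells of stage $l$. When $I$ is one of these cells or is $I_0$, put
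$$D_I=\#\{i\le N:X_i\in I\}-NP\{X\in I\}.$$
Let $\mathcal G$ be the $\sigma$-field that records, for each $i\le N$, which of these sets contains $X_i$. For each cell choose $\varepsilon_{kj}$ so that $\varepsilon_{kj}D_{I_{kj}}=|D_{I_{kj}}|$, taking $+1$ in case of a tie and for indices that are not retained. Let $n^*$ be the least index supplied by Step 3. It is $\mathcal G$-measurable.

Put $Y=\nu_{n^*}(g_{h_{n^*}})$. Given $\mathcal G$, the $X_i$ are independent, and those with $i>N$ retain the density $f$. Hence $\operatorname{Var}(Y\mid\mathcal G)\le2N$, and by (15),
$$E(Y\mid\mathcal G)\ge\tfrac13\sum_{I\ne I_0}|D_I|-|D_{I_0}|.$$

For large $l$, a cell count has variance $V=Nq_k(1-q_k)\ge1$, and $ED_I^4\le V+3V^2\le4V^2$. Hölder's inequality gives
$$E|D_I|\ge V^{3/2}(ED_I^4)^{-1/2}\ge\sqrt V/2\ge\sqrt{Nq_k}/3.$$
Thus $\sum_{I\ne I_0}|D_I|$ has mean at least $W\sqrt N/3$. Changing one observation changes this sum by at most 2, so its variance is at most $2N$ by the Efron–Stein inequality. Finally, $ED_{I_0}^2\le N$.

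Applying Chebyshev's inequality to this sum, to $D_{I_0}$ and to $Y-E(Y\mid\mathcal G)$, we find
$$P\{Y<W\sqrt N/10\}\le CW^{-2}\le Cl^{-2}.$$
By the Borel–Cantelli lemma, $\sqrt{n^*}\,S_{n^*}(h_{n^*})\ge W/15$ for all large $l$, almost surely. In view of (1) and (12), this is (10) with the plus sign. Reversing the $\varepsilon_{kj}$ gives the minus sign. □

### 3.2 Proof of Corollary 2

Sufficiency is Corollary 1. If (J) fails, there is an $\eta>0$ for which the set
$$\mathcal N=\big\{N\ge3:\ J_{f_0}(\log N)\ge\eta\sqrt{\log\log N}\big\}$$
is infinite. Take $f$ from Theorem 2, and choose $u_0$ with $P\{f(X)>u_0\}<c_0^2\eta^2/2$. Let $\psi$ be a $C^\infty$ function with $|\psi|\le1$ that vanishes on $[0,u_0]$ and equals $\cos u$ for $u\ge u_0+1$. Then $\sigma<c_0\eta/\sqrt2$, whereas (10) shows that both upper limits in (3) are at least $c_0\eta/\sqrt2$. □

## 4 The Normal Kernel

Lemma 3 depends on the polynomial decay of $\widehat K$. Our next result shows that some restriction of this kind is needed in Theorem 2.

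**Theorem 3.** *Let $K$ be the standard normal density, and assume (Φ.i) and (Φ.ii). Then for every density $f$,*
$$\Delta_n=o\big(\sqrt{\log\log n}\big),\ \text{a.s.}$$
*Consequently, under (H), the LIL (3) holds for every density.*

### 4.1 Proof of Theorem 3

Let $Z$ be standard normal. For a function $F$, write $F_t(y)=EF(y+\sqrt tZ)$. The key point is that the heat flow changes the distribution of a polynomial slowly, however large its coefficients are.

Total variation bounds for general pairs of Gaussian polynomials are known (see Davydov, 2016, and Kosov, 2018), and integration by parts is a standard tool for proving them. The Hölder exponent in those bounds is of the order of the reciprocal of the degree. We need an exponent that does not depend on the degree.

**Lemma 5.** *Let $\Pi$ be a real polynomial of degree at most $D$, where $D\ge1$. Let $\psi$ be continuous on $\mathbb R$, with $|\psi|\le1$. Then for all $t>0$,*
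$$|E\psi(\Pi_t(Z))-E\psi(\Pi(Z))|\le9D^2t^{1/3}.$$

*Proof.* By approximation, we may assume that $\psi$ has a bounded continuous derivative. We may also assume that $\deg\Pi\ge2$, since otherwise $\Pi_t=\Pi$. Put $\eta=t^{1/3}$ and $b=D/\eta$. The assertion is trivial unless $tb^2=D^2\eta\le1/2$, so suppose that this holds. In particular $b\ge1$.

Let $d(y)$ be the distance from $y$ to the set of real parts of the complex zeros of $\Pi'$. Where $d(y)\ge\eta$, factoring $\Pi'$ shows that $|\Pi^{(j+1)}|\le b^j|\Pi'|$ for all $j$. Since
$$\Pi_u=\sum_{j\ge0}\frac{(u/2)^j}{j!}\,\Pi^{(2j)}$$
and $e^{1/4}<1.3$, we have on this set, for $0\le u\le t$,
$$|\Pi_u'|\ge0.7\,|\Pi'|>0,\qquad|\Pi_u^{(j+1)}|\le1.3\,b^j|\Pi'|.$$
So the function $V_u=\Pi_u''/(2\Pi_u')$ satisfies $|V_u|\le b$ and $|V_u'|\le3b^2$ there. The heat equation gives
$$\partial_u\psi(\Pi_u)=V_u\,\partial_y\psi(\Pi_u).$$

Set $\chi=\min\{1,(d/\eta-1)_+\}$. It vanishes where $d\le\eta$, and $|\chi'|\le b$. Integrating by parts and using $\int|K'|\le1$, we obtain
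$$\Big|\frac d{du}\int\psi(\Pi_u)\chi K\Big|\le\int|(V_u\chi K)'|\le3b^2+b^2+b\le5b^2.$$
Also $\int(1-\chi)K\le4D\eta/\sqrt{2\pi}\le2D\eta$. The difference in the lemma is therefore at most $5tb^2+4D\eta\le9D^2t^{1/3}$. □

Turning to the theorem, extend $\psi$ by setting $\psi(u)=\psi(0)$ for $u<0$. Let $1/N\le h<h'=h\sqrt{1+t}$, where $t\le1/64$. Fix $x$, and put $F(z)=f_h(x+hz)$. Then $F_t(y)=f_{h'}(x+hy)$, and by (7),
$$g_h(x)=E\psi(F(Z)),\qquad|g_{h'}(x)-E\psi(F_t(Z))|\le t.\tag{16}$$

The function $F(z)=\sum a_jz^j$ is entire, with $|F(z)|\le Ne^{|z|^2/2}$. Cauchy's estimate on the circle of radius $\sqrt j$ gives $|a_j|\le N(e/j)^{j/2}$. Let $\Pi$ be the Taylor polynomial of $F$ of order
$$D=\lceil128\,\alpha^{-1}\log N\rceil.$$
If $|y|\le\sqrt D/8$, $0\le u\le t$ and $j>D$, Minkowski's inequality gives
$$E|y+\sqrt uZ|^j\le(|y|+\sqrt{uj})^j\le(\sqrt j/4)^j.$$
For such $y$ and $u$ it follows that
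$$|F_u(y)-\Pi_u(y)|\le N\sum_{j>D}(\sqrt e/4)^j\le N2^{-D}\le N^{-1/\alpha}.$$
Moreover, $P\{|Z|>\sqrt D/8\}\le2/N$. Combining these bounds with (Φ.ii), (16) and Lemma 5, we get
$$\|g_h-g_{h'}\|_\infty\le C\{(\log N)^2t^{1/3}+N^{-1}\}.$$

Now let $N=2^m$ be large and $s\in\mathcal D_N$. If $\log(h'/h)\le e^{-3s}$, then $t\le3e^{-3s}\le1/64$. Since $s\ge4\log m$,
$$\omega_N(s)\le C(m^2e^{-s}+N^{-1})\le C(e^{-s/2}+N^{-1}).$$
The sum in Lemma 2 is thus bounded, which proves the first assertion. The second follows as in Section 2.2. □

## 5 Application to the Functional $\int\sin f$

The functional $T(f)=\int\sin f(x)\,dx$ belongs to the class considered by Mason (2003). Indeed, it equals $\int f\phi(f)$ with the entire function $\phi(u)=u^{-1}\sin u$, and $|\Phi''|\le1$. This one functional shows that both the class $L\log L$ and the bound (4) are optimal.

**Corollary 3.** *Let $T(f)=\int\sin f$. Let $K$ satisfy (K.i)–(K.iv), and let $h_n=n^{-\gamma}$ with $0<\gamma<1/2$.*

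*(a) For every function $\Theta:[0,\infty)\to[0,\infty)$ with $\Theta(u)=o(\log u)$ as $u\to\infty$, there is a compactly supported density with $\int f\,\Theta(f)<\infty$ for which both upper limits in (3) are almost surely infinite.*

*(b) For every positive sequence $\eta_n\to0$, there is a compactly supported density for which*
$$\limsup_{n\to\infty}\pm\frac{\sqrt n\,\{T(\widehat f_{h_n})-T(f_{h_n})\}}{\eta_n\sqrt{\log n}}=\infty,\ \text{a.s.}$$

*Proof.* In both parts, $f_0$ takes countably many nonzero values, all at least 1. A value $u$ is given mass $\mu$ by assigning it to an interval of length $\mu/u$. Thus $\{f_0>0\}$ has measure at most 1.

(a) Choose integers $m_i\ge3i$ with $m_{i+1}\ge2m_i$ and $\Theta(\exp2^k)\le8^{-i}2^k$ for all $k>m_i$. For $m_i<k\le2m_i$, give the value $\exp2^k$ the mass $4^i/(m_i2^k)$. These masses add up to less than 1, and we give the rest to the value 1. Then
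$$\int f_0\,\Theta(f_0)\le\Theta(1)+\sum_i2^{-i}<\infty.$$
For $m_i<k\le2m_i$, the interval $(2^{k-1},2^k)$ contributes at least $2^{i-1}/\sqrt{m_i}$ to the integral defining $J_{f_0}$. Hence $J_{f_0}(4^{m_i})\ge2^{i-1}\sqrt{m_i}$. Apply Theorem 2 with $\mathcal N=\{\lceil\exp4^{m_i}\rceil:i\ge1\}$, along which $\log\log N\sim m_i\log4$.

(b) Choose increasing integers $n_i$ with $\log n_i\ge4^i$ and $\sup_{n\ge n_i}\eta_n\le2^{-i}$. Give the value $2n_i$ the mass $2^{-i}$. Then
$$J_{f_0}(\log n_i)\ge2^{-i/2}\sqrt{\log n_i}\to\infty.$$
Apply Theorem 2 with $\mathcal N=\{n_i:i\ge1\}$. □

**Remark 4.** For each of these densities, the remainder satisfies (1) and the central limit theorem (2) holds. If the kernel is replaced by the normal one, with the density, the functional and the bandwidth unchanged, then Theorem 3 restores the LIL.
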